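# The critical line of von Neumann's model on random networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the maximal growth rate of a sparse random von Neumann economy has a deterministic limit $\rho_c$, given by a minimax formula on an infinite tree. We assume bounded degrees, at least two inputs per process and two producers per good, and independent coefficients bounded away from zero and infinity. We also assume an irreducibility condition on the degrees, which regular networks satisfy automatically. Below $\rho_c$ the polytope of solutions has volume at least $e^{-O(N)}$, and above it the polytope is a point. We then examine the proposal of Font-Clos, Massucci and Pérez Castillo to locate $\rho_c$ by propagating the supports of the marginals. In these ensembles it is exact if every good has one consumer, and strictly overestimates $\rho_c$ if every good has at least two.

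## I. INTRODUCTION

An economy, or a metabolic network, with $N$ processes and $M$ goods is described by an input matrix $A=(a_i^\mu)$ and an output matrix $B=(b_i^\mu)$. In von Neumann's model [2] it can grow at rate $\rho$ if some nonzero vector $x\ge0$ satisfies
$$\sum_{i=1}^N(b_i^\mu-\rho a_i^\mu)x_i\ge0,\qquad \mu=1,\dots,M.\tag{1}$$
We write $\rho_N$ for the largest such rate and $V(\rho)$ for the polytope of solutions in $[0,1]^N$.

Font-Clos, Massucci and Pérez Castillo [1] observed that the cavity equations of a polytope contain a closed system for the supports of its marginals. For $V(\rho)$ the supports are intervals $[0,u_i]$, obtained by iterating
$$u_i\leftarrow\min\{1,\Psi(u)_i/\rho\},\qquad \Psi(u)_i=\min_{\mu\text{ input of }i}\frac{(Bu)_\mu}{a_i^\mu},\tag{2}$$
from $u=1$. They proposed to identify the critical line with the first value of $\rho$ at which a support vanishes. This raises two questions: does a critical line exist as $N\to\infty$, and do the supports find it?

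Earlier work is of two kinds. In statistical mechanics, the line was computed with replicas for dense economies [3], and studied numerically and by the cavity method for sparse ones [1,4]. These calculations presuppose that the limit exists. Rigorous results concern neighbouring problems, such as dense zero-sum games [6] and turn-based games on trees and other directed graphs [7,8]. The closest is Gamarnik's theorem [5] that the minimal total violation, per variable, of a sparse random linear program on a box converges.

That theorem does not determine $\rho_N$. The system (1) is homogeneous, so a nonzero solution has no natural scale and might have almost all its mass on $o(N)$ processes. Indeed, $\rho_N$ can fail to have a deterministic limit when processes have a single input (Section VII). Our main tool against this difficulty is a one-parameter family of support equations, interpolating between (2) and its counterpart for prices. It shows that scales of operation and prices have finite moments of conjugate orders, which is what duality requires.

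Section II defines the model and states the results. Section III gives the properties of the network that we need. Section IV introduces the new equations. The two theorems are proved in Sections V and VI, and Section VII contains examples. Two combinatorial derivations are left to the appendices.

## II. MODEL DEFINITIONS AND RESULTS

### A. The ensemble

Processes carry Latin indices and goods Greek ones. Each process has input and output slots, and each good has consumer and producer slots. The two numbers of slots form the *class* of the node.

Input slots are matched uniformly with consumer slots and, independently, output slots with producer slots. We condition on the absence of multiple edges. This event has probability bounded below [9], so estimates may be made without the conditioning.

The inputs of a process and the producers of a good are its *upstream* neighbours, denoted $\partial^+i$ and $\partial^+\mu$. One *level* upstream leads from a good to the inputs of its producers. For a set $S$ of goods, put
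$$f(S)=\{\mu:\ \text{some producer of }\mu\text{ has all its inputs in }S\}.$$
Let $\hat k$ be the number of inputs of the process on a uniformly chosen output edge. Let $\hat q$ be the number of producers of the good on a uniformly chosen input edge. The action of $f$ on an independent random set of density $z$ is described by
$$\varphi(z)=1-\mathbb E\big(1-\mathbb E z^{\hat k}\big)^{\hat q}.$$

Throughout we assume the following.

* **(A1)** There are finitely many classes, in fixed proportions, and all degrees are at most $\Delta$. Every process has at least two inputs and one output. Every good has at least two producers and one consumer.
* **(A2)** The coefficients on the edges are independent and lie in $[1/L,L]$, with one law for inputs and one for outputs. The laws and the constant $L$ are arbitrary.
* **(A3)** $\varphi'(z)>1$ at every fixed point $z\in(0,1)$ of $\varphi$.

Condition (A3) excludes stable macroscopic sub-economies. For regular degrees it follows from (A1) and the Moore–Shannon inequality $z(1-z)\varphi'>\varphi(1-\varphi)$, which holds for every monotone Boolean function depending on at least two variables [10].

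### B. Results

Seen from a uniformly chosen node, the network converges locally in probability to a multitype Galton–Watson tree $T$ with independent coefficients. An assignment of numbers to the nodes of $T$ is *determined* if the value at each node is a fixed measurable function of $T$ rooted at that node.

A *solution* at rate $\rho$ is a finite $x\ge0$ satisfying (1). *Prices* at rate $\rho$ are a finite $p\ge0$ satisfying $B^{\mathsf T}p\le\rho A^{\mathsf T}p$. We abbreviate "with probability tending to one" as w.h.p.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The rate $\rho_N$ converges in probability to a constant $\rho_c\in(0,\infty)$, and*
$$\begin{aligned}\rho_c&=\sup\{\rho:\ T\text{ has a nonzero determined solution at rate }\rho\}\\&=\inf\{\rho:\ T\text{ has nonzero determined prices at rate }\rho\}.\end{aligned}\tag{3}$$
*No integrability is imposed in (3). Both values are unchanged if boundedness is imposed.*

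*(b) If $\rho<\rho_c$, there are $C,\epsilon>0$ such that w.h.p. $\operatorname{vol}V(\rho)\ge e^{-CN}$ and, whichever $\epsilon N$ processes are shut down, some $x\in V(\rho)$ still has $\sum_ix_i\ge\epsilon N$.*

*(c) If $\rho>\rho_c$, then w.h.p. $V(\rho)=\{0\}$. Moreover, for each $\beta>0$ there is $\epsilon>0$ such that w.h.p. every $x\ge0$ violating at most $\epsilon N$ of the inequalities (1) has at most $\beta N$ nonzero entries.*

**Theorem 2.** *Assume (A1)–(A3). There is a constant $\rho_{\rm supp}$ with the following properties.*

*(a) W.h.p. all the limits $u_i$ of (2) are positive if $\rho<\rho_{\rm supp}$, and all are zero if $\rho>\rho_{\rm supp}$.*

*(b) If no good has more than $q'$ consumers, then $\rho_{\rm supp}/q'\le\rho_c\le\rho_{\rm supp}$.*

*(c) If every good has at least two consumers, then $\rho_c<\rho_{\rm supp}$.*

For regular networks satisfying (A1) and (A2), the supports therefore give the critical line if and only if no two processes compete for a good.

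### C. Conventions

**The dual economy.** Exchange goods with processes, and replace $(A,B,\rho)$ by $(B^{\mathsf T},A^{\mathsf T},1/\rho)$. Prices become solutions, and the upstream direction is unchanged. Assumptions (A1) and (A2) are preserved. So is (A3): up to $z\mapsto1-z$, the two maps that make up $\varphi$ are composed in the opposite order. Every statement below thus has a dual version.

**Sparse economies.** Appendix A shows that there are $C_0,\delta_0>0$ such that w.h.p. every subgraph with $v\le\delta_0M$ nodes and $e$ edges satisfies
$$e-v\le C_0v/\log(M/v).\tag{4}$$
We call such an economy *sparse*. A deterministic sequence of sparse economies converging locally to $T$ is *typical*. Suppose that a claim of the form "for some $\epsilon>0$, w.h.p. $\mathcal P(\epsilon)$" fails. Then we can select a typical sequence whose $m$-th member violates $\mathcal P(1/m)$.

**Realisable assignments.** A random assignment on $T$ is *realisable* if, jointly with $T$, it is the local weak limit of assignments on a typical sequence. Such limits obey the mass transport principle: the expected mass sent from the root equals the expected mass received [11].

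Realisability is preserved when independent random labels are added, by the law of large numbers. It is also preserved when a measurable function of the rooted, labelled tree is evaluated at every node. To see this, approximate the function in probability by continuous local functions and take a diagonal sequence. In particular, determined assignments are realisable.

The *density* of a set of goods is the probability that the root, conditioned to be a good, belongs to it. Expectations of quantities attached to goods are understood in the same way.

## III. SMALL SETS AND SUB-ECONOMIES

The first two lemmas are proved in Appendices A and B.

**Lemma 1.** *There are $\theta,\kappa>0$ with the following properties.*

*(a) In a sparse economy, if $S\subseteq S'\cap f(S')$ and $|S|\le\theta M$, then $|S'|\ge(1+\kappa)|S|$. The same holds for the densities of a realisable pair $(S,S')$ when $S$ has density below $\theta$.*

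*(b) Let $(S,S')$ be realisable, let $S$ have density $\delta\in(0,\theta)$, and let $r\le\sqrt{\log(1/\delta)}$. Suppose that each good of $S$ has three distinct goods two levels upstream, each of which has a member of $S'$ a further $r$ levels upstream. Then $S'$ has density at least $\kappa\delta$.*

We choose $\theta$ and $\kappa$ to serve for the dual economy too.

**Lemma 2.** *For every $\beta>0$ there is $\epsilon>0$ such that, if a determined set $S$ of goods has density in $[\beta,1-\beta]$, then $S\triangle f(S)$ has density at least $\epsilon$.*

Call $\sigma=Bx$ the *supply* and $\rho Ax-Bx$ the *deficit*. Put $\Gamma=\max(2,2\Delta L^2/\rho)$. If $\sigma_\mu>t$, some producer $j$ of $\mu$ has $x_j>t/(\Delta L)$. Every input of $j$ with deficit at most $t/\Gamma$ then has supply greater than $t/\Gamma$. For a solution this gives
$$\{\sigma>t\}\subseteq f(\{\sigma>t/\Gamma\}).\tag{5}$$

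**Lemma 3.** *Let $x^N\ge0$ be vectors on a typical sequence, each with at least $\beta N$ entries of size at least $\beta>0$. Suppose that, for every $\epsilon>0$, only $o(M)$ goods have deficit above $\epsilon$. Then there is a nonzero realisable solution at rate $\rho$.*

*Proof.* For some $\beta'\in(0,\theta)$, at least $\beta'M$ supplies are at least $\beta'$. Divide $x^N$ by the $\lceil\beta'M\rceil$-th largest supply. The hypothesis on deficits is preserved.

Let $\delta_N(t)$ be the fraction of goods with $\sigma>t$, so that $\delta_N(1)\le\beta'$. The argument for (5), together with Lemma 1(a), gives
$$(1+\kappa)\delta_N(\Gamma t)\le\delta_N(t)+o(1)\qquad(t\ge1).$$
The supplies are therefore tight. So are the entries of $x^N$, since every process has an output. Any subsequential limit is a solution with $\mathbb P(\sigma\ge1)\ge\beta'$. ∎

Lemma 3 applies in particular to nonzero exact solutions, after rescaling. For them $S=\{\sigma>0\}$ is nonempty and lies in $f(S)$, so $|S|>\theta M$ by Lemma 1(a).

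## IV. A FAMILY OF SUPPORT EQUATIONS

For $s\in[1,\infty]$ let $s'$ be the conjugate exponent. On $T$ define $w^{(0)}=1$ and
$$w^{(r+1)}_\mu=\left\|\left(\frac{b_j^\mu}{\big\|(a_j^\nu/w^{(r)}_\nu)_{\nu\in\partial^+j}\big\|_s}\right)_{j\in\partial^+\mu}\right\|_{s'}.\tag{6}$$
For $s=\infty$ this is the map $\Psi$ of (2), written for supplies. The reason for this choice is that every solution at rate $\rho$ satisfies
$$\rho^r\sigma_\mu\le w^{(r)}_\mu\,\Sigma^{(r)}_\mu,\tag{7}$$
where $\Sigma^{(r)}_\mu$ is the $\ell^s$ norm of the supplies $r$ levels upstream of $\mu$.

Indeed, (7) for an input $\nu$ of $j$ gives $\rho^{r+1}x_ja_j^\nu/w_\nu^{(r)}\le\Sigma_\nu^{(r)}$. Take the $\ell^s$ norm over $\nu$, insert the resulting bound on $x_j$ into $\sigma_\mu=\sum_jb_j^\mu x_j$, and apply Hölder's inequality. This proves (7) by induction.

### A. Growth of the iterates

**Lemma 4.** *There is a continuous nondecreasing function $R:[1,\infty]\to(0,\infty)$ such that, for each $s$ and each $\epsilon>0$, some $\gamma>0$ satisfies*
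$$\mathbb P\big(|\log w^{(r)}-r\log R(s)|>\epsilon r\big)\le\exp(-e^{\gamma r})\quad\text{for large }r.\tag{8}$$
*The variables $\log w^{(r)}$, centred at their medians, are tight. The function $R^*$ of the dual economy is given by $R^*(s')=1/R(s)$.*

*Proof.* Write $X_r=\log w^{(r)}$ and $\Lambda=\log(\Delta L^2)$. By (6), $X_{r+1}(\mu)$ is within $\Lambda$ of $\max_j\min_\nu X_r(\nu)$. The recursion is monotone and homogeneous, so $|X_1|\le\Lambda$ implies $|X_{r+1}-X_r|\le\Lambda$. Comparing successive depths, as Dekking and Host do for branching random walks [12], we obtain
$$\Big|X_r(\mu)-\max_{j\in\partial^+\mu}\min_{\nu\in\partial^+j}X_r(\nu)\Big|\le2\Lambda.\tag{9}$$

For $S=\{X_r>t\}$ it follows that $S\triangle f(S)\subseteq\{|X_r-t|\le2\Lambda\}$. The density of the latter set integrates over $t$ to $4\Lambda$. By Lemma 2, the values of $t$ with $\mathbb P(X_r>t)\in[\beta,1-\beta]$ form an interval whose length is bounded independently of $r$. This is tightness around a median $m_r$.

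By (A1), the max–min in (9) can exceed $t$ only if two of its arguments do, and likewise for falling below $t$. Given the first level, these arguments are at most $\Delta^2$ independent variables. Their laws have density at most $\Delta$ with respect to that of $X_r$. Moving outwards by $2\Lambda$ therefore turns a tail probability $\psi$ into at most $\Delta^6\psi^2$. Starting from tightness, we get
$$\mathbb P(|X_r-m_r|>C+2\Lambda l)\le2^{-2^l},\qquad l=0,1,\dots\tag{10}$$

Next, $X_{r+r'}-X_r$ lies between the minimum and the maximum of $X_{r'}$ over the at most $\Delta^{2r}$ goods $r$ levels upstream. By (10) and a union bound,
$$|m_{r+r'}-m_r-m_{r'}|\le C\log(r+2).$$
The de Bruijn–Erdős lemma [13] states that $m_r/r$ converges if $m_{r+r'}\le m_r+m_{r'}+g(r+r')$ for an increasing $g$ with $\sum g(r)/r^2<\infty$. The limit is finite since $|m_r|\le\Lambda r$. Call it $\log R(s)$. Then (10) gives (8).

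Comparison of norms shows that $R$ is nondecreasing and that $\log R$ is Lipschitz in $1/s$. Finally, the reciprocals of the dual iterates with exponent $s'$ obey the two half-steps of (6) in the opposite order. They therefore grow at the rate $R(s)$. ∎

### B. Moments of a solution

**Proposition 5.** *Let $x$ be a nonzero realisable solution at rate $\rho$. Then $\mathbb E\sigma^s<\infty$ whenever $1<s<\infty$ and $R(s)<\rho$. Moreover, $\rho\le R(\infty)$.*

*Proof.* Let $\delta(t)=\mathbb P(\sigma>t)$. For the first claim we may suppose that $\delta(t)>0$ for all $t$. By (5) and Lemma 1(a), there is $a\in(0,\frac12]$ such that
$$\delta(u)\le C(t/u)^a\delta(t)\qquad\text{for }u\ge t\text{ and large }t.\tag{11}$$
Choose $\epsilon>0$ with $R(s)<\rho e^{-3\epsilon}$. For large $t$ put
$$r=\big\lfloor\sqrt{\log(1/\delta(t))}\big\rfloor,\qquad H=e^{\epsilon r}.$$
Form $S'$ by including each good $\nu$ independently with probability $\min\{1,(\sigma_\nu/Ht)^s\}$.

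Consider a good with $\sigma>t$. Applying (5) twice, we find three goods two levels upstream with supply above $t/\Gamma^2$. By (8), these three have $w^{(r)}\le\rho^rH^{-2}$, except for a set of starting goods of density at most $\Delta^4\exp(-e^{\gamma r})=o(\delta(t))$.

Outside this exceptional set, (7) gives $\Sigma^{(r)}\ge H^2t/\Gamma^2$ at each of the three. The probability that a given one of them has no member of $S'$ at $r$ levels upstream is then at most $\exp(-(H/\Gamma^2)^s)=o(1)$.

Lemma 1(b) thus applies to a subset of $\{\sigma>t\}$ of density at least $\delta(t)/2$. Writing
$$I(t)=\mathbb E\min(\sigma,t)^s=\int_0^tsu^{s-1}\delta(u)\,du,$$
we obtain
$$\frac\kappa2\delta(t)\le\frac{I(Ht)}{(Ht)^s}\le\frac{I(t)}{(Ht)^s}+2CH^{-a}\delta(t),$$
where the second inequality uses (11). For large $t$ the last term can be absorbed on the left, which leaves
$$\frac{I'(t)}{I(t)}\le\frac{4s}{\kappa\,tH^s}.$$
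By (11), $H\ge\exp(c\sqrt{\log t})$ for some $c>0$. The right side is therefore integrable at infinity, and $I$ is bounded.

Suppose now that $\rho>R(\infty)$. Choose a finite $s$ with $R(\infty)\Delta^{2/s}<\rho$. Mass transport gives $\mathbb E(\Sigma^{(r)})^s\le\Delta^{2r}\mathbb E\sigma^s<\infty$. Letting $r\to\infty$ in (7) then forces $\sigma=0$, a contradiction. ∎

## V. THE CRITICAL LINE

### A. Duality on the tree

**Proposition 6.** *If there are a nonzero realisable solution at rate $\rho$ and nonzero realisable prices at rate $\rho'$, then $\rho\le\rho'$.*

The solution and the prices may come from different typical sequences.

*Proof.* Suppose $\rho'<\rho$. Proposition 5 and its dual give $R(1)\le\rho'<\rho\le R(\infty)$. By continuity, some $s\in(1,\infty)$ has $\rho'<R(s)<\rho$. The same proposition gives $x\in L^s$ and $p\in L^{s'}$.

As in [5], replace each by its conditional expectation given the rooted tree. This operation commutes with $A$ and $B$. For example, if $\bar x$ is the conditional expectation and $g$ is bounded and determined, mass transport gives
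$$\mathbb E[g\,Bx]=\tfrac NM\mathbb E[x\,B^{\mathsf T}g]=\tfrac NM\mathbb E[\bar x\,B^{\mathsf T}g]=\mathbb E[g\,B\bar x].$$
We may therefore assume that $x$ and $p$ are determined, and hence defined on the same tree.

By Hölder's inequality, $\mathbb E[p\,Ax]$ and $\mathbb E[p\,Bx]$ are finite. The inequalities for $x$, and after mass transport those for $p$, yield
$$\rho\,\mathbb E[p\,Ax]\le\mathbb E[p\,Bx]\le\rho'\,\mathbb E[p\,Ax].$$
Both expectations must vanish. Thus $S=\{\sigma>0\}$ and $S'=\{p>0\}$ are disjoint sets of positive density.

Every producer of a good in $S'$ has an input in $S'$. So if a set is disjoint from $S'$, its image under $f$ is too. Since $S\subseteq f(S)$, the increasing union $\bigcup_lf^l(S)$ is a determined fixed point of $f$ with density in $(0,1)$. This contradicts Lemma 2. ∎

### B. Proof of Theorem 1

Define $\rho_c$ as the supremum of the rates of nonzero realisable solutions. The constant solution and Proposition 5 give $0<\rho_c\le R(\infty)$. By Proposition 6, there are no nonzero realisable prices below $\rho_c$.

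**Above the line.** If either assertion of (c) failed, we could select a typical sequence of counterexamples and rescale their nonzero entries to be at least one. Lemma 3 would produce a nonzero realisable solution at $\rho>\rho_c$. This proves (c).

**Below the line.** Let $\rho<\rho_c$ and $\eta>0$. We claim that, for some $\epsilon>0$, w.h.p.
$$\max\{g\cdot x:\ x\in V(\rho),\ x=0\text{ on }K\}\ge\epsilon N\tag{12}$$
for all sets $K$ of at most $\epsilon N$ processes and all $g\in[0,1]^N$ with $\sum_ig_i\ge\eta N$.

Otherwise there is a typical sequence along which both $|K|$ and the maximum are $o(N)$. Linear programming duality gives $p\ge0$ with
$$\sum_{i\notin K}\big(g_i+(B^{\mathsf T}p-\rho A^{\mathsf T}p)_i\big)_+=o(N).$$
At least $\eta N/2$ processes have $g_i\ge\eta/2$, and all but $o(N)$ of them have $\rho(A^{\mathsf T}p)_i\ge\eta/4$. So a positive fraction of the prices is bounded below. The displayed bound also gives the deficit hypothesis of the dual of Lemma 3. That lemma yields nonzero realisable prices at $\rho$, a contradiction.

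Taking $g=1$ in (12) proves the second assertion of (b). Together with (c), it shows that $\rho_N\to\rho_c$ in probability.

**The volume.** Fix $\rho<\rho_1<\rho_c$. Apply (12) at $\rho_1$, with $K=\varnothing$ and $\eta=\theta$. By the minimax theorem, a single $x\in V(\rho_1)$ works for every $g$. Hence $W_0=\{i:x_i<\epsilon\}$ has fewer than $\theta N$ elements.

Let $W_{l+1}$ consist of the processes in $W_l$ that have an input all of whose producers lie in $W_l$. The dual of Lemma 1(a) gives $|W_{l+1}|\le|W_l|/(1+\kappa)$. If $\ell(i)$ is the number of these sets containing $i$, then $\sum_i\ell(i)=O(N)$.

Put $z_i=\epsilon\tau^{\ell(i)}$ for a small constant $\tau>0$. If $\ell(i)=0$, then $z_i\le x_i$. Otherwise each input of $i$ has a producer $j$ with $\ell(j)<\ell(i)$, so that $z_i\le\tau z_j$. Consequently
$$Az\le Ax+\Delta L^2\tau Bz.$$
For small $\tau$, the vector $y=(x+\tau z)/2$ therefore satisfies $\rho Ay\le(1-\tau)By$. The box $\prod_i[(1-\tau)y_i,y_i]$ lies in $V(\rho)$ and has volume at least $\prod_i(\tau^2z_i/2)\ge e^{-CN}$. This completes (b).

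**The formula.** For $\rho<\rho_c$, take a local limit of the solutions given by (12) and then its conditional expectation. The result is a bounded nonzero determined solution. Since determined solutions are realisable, the first line of (3) follows, with or without boundedness.

For $\rho>\rho_c$, the members of a typical sequence eventually have no nonzero solution. By the theorem of the alternative they have nonzero prices, and the dual of Lemma 3 gives nonzero realisable prices. The critical rate of the dual economy is therefore $1/\rho_c$. The first line of (3) for that economy is the second line for ours. ∎

## VI. COMPARISON WITH THE SUPPORT EQUATIONS

We prove Theorem 2 with $\rho_{\rm supp}=R(\infty)$. In this section $s=\infty$.

### A. The line found by the supports

Let $r=\lfloor\sqrt{\log N}\rfloor$. Call a node *$\ell$-clear* if its upstream paths of at most $\ell$ edges form a tree. The probability that a given process is $2r$-clear with a given upstream neighbourhood is at most a constant times the corresponding probability on $T$. By the dual of (8) and a union bound, w.h.p. every $2r$-clear process $j$ satisfies
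$$|\log\Psi^r(1)_j-r\log R(\infty)|\le\epsilon r.$$

By (4), no ball of radius $2r+2$ contains two cycles. We claim that, for $\ell\le2r+1$, a node $v$ has at most one upstream neighbour that is not $\ell$-clear.

Suppose $v_1$ and $v_2$ were two such neighbours. Their upstream neighbourhoods would contain the same cycle. Their union would also contain both edges $vv_1$ and $vv_2$, since otherwise adding those edges would create a second cycle. Thus $v$ would be upstream of, say, $v_1$, and the cycle would be a directed one through $vv_1$. As this cycle is also upstream of $v_2$, there would be another directed cycle through $vv_2$. This proves the claim.

It follows that each input of any process $i$ has a $2r$-clear producer, and that some input has only $2r$-clear producers. Hence
$$|\log\Psi^{r+1}(1)_i-r\log R(\infty)|\le\epsilon r+\Lambda\qquad\text{for every }i.$$

If $\rho>R(\infty)$, this gives $\Psi^{r+1}(1)\le\rho^{r+1}/2$, and the iteration (2) tends to zero. If $\rho<R(\infty)$, it gives $\Psi^{r+1}(1)\ge\rho^{r+1}$. The positive vector $z=\max_{0\le l\le r}\rho^{-l}\Psi^l(1)$ then satisfies $\Psi(z)\ge\rho z$, and a small multiple of $z$ bounds all the iterates from below. This proves (a).

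In the second case, summing $\rho a_i^\mu z_i\le(Bz)_\mu$ over the consumers of $\mu$ shows that $z$ is a solution at rate $\rho/q'$. With Proposition 5, this proves (b).

### B. The cost of competition

Assume that every good has at least two consumers. We follow a random path of bottleneck goods and show that it meets competitors at a positive fraction of its steps. An event is *negligible* if its probability is at most $e^{-cr}$ for large $r$, where $c>0$ depends only on the ensemble.

**The path.** Fix $r$ and put $v_l(j)=\min_{\nu\in\partial^+j}w_\nu^{(r-l)}/a_j^\nu$. Start at the root good $\mu_0$ of $T$. At step $l=1,\dots,r$, move from $\mu=\mu_{l-1}$ to a producer $j_l=j$ with probability $b_j^\mu v_l(j)/w_\mu^{(r-l+1)}$. Then move to the input $\mu_l$ that attains the minimum, breaking ties by independent edge labels.

Let $P_l$ be the probability of the move made. Write $\mathbf P$ and $\mathbf E$ for the joint law of the tree and the path.

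Release a unit mass at every good and let it spread by the same rule. The mass at $\mu_l$ after step $l$ is
$$\pi_l=P_l\pi_{l-1}+O_l+U_l,\qquad\pi_0=1,$$
where $O_l$ arrives through the other outputs of $j_l$ and $U_l$ through the other consumers of $\mu_l$. Define
$$\alpha_l=\frac{P_l\pi_{l-1}}{P_l\pi_{l-1}+O_l},\qquad\beta_l=\frac{P_l\pi_{l-1}+O_l}{\pi_l},$$
so that $\prod_lP_l=\pi_r\prod_l\alpha_l\beta_l$.

By mass transport, the tree seen from $\mu_r$ has its original law tilted by $\pi_r$. Given that tree, the reversed path is a Markov chain. It chooses consumers with the probabilities $\beta_l$ and outputs with the probabilities $\alpha_l$.

**Reduction.** For $\rho<\rho_c$ take a bounded nonzero determined solution. Let $\lambda_l=\rho a_{j_l}^{\mu_l}x_{j_l}/\sigma_{\mu_l}$ be the share of $\mu_l$ used by $j_l$, with $0/0=0$. Iterating the definitions gives
$$\rho^r\,\mathbb E[\sigma/w^{(r)}]=\mathbf E\Big[\sigma_{\mu_r}\prod_l\lambda_l\Big].\tag{13}$$
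The shares of a good sum to at most one, so the reversed chain gives $\mathbf E\prod_l(\lambda_l/\beta_l)\le1$. We shall find $\epsilon>0$, depending only on the ensemble, such that
$$\mathbf P\Big(\prod_l\beta_l>e^{-\epsilon r}\Big)\le e^{-\epsilon r}\quad\text{for large }r.\tag{14}$$
Then $\mathbf E\prod_l\lambda_l\le2e^{-\epsilon r}$. By (8) and (13), $\rho\le e^{-\epsilon}R(\infty)$, and (c) follows. The proof of (14) has three steps.

**Step 1: the mass splits.** Let $Y_l$ be the contribution to $w_{\mu_{l-1}}^{(r-l+1)}$ of the producers other than $j_l$. Let $Z_l$ be the minimum defining $v_l(j_l)$, restricted to the inputs other than $\mu_l$. Write $a_l=a_{j_l}^{\mu_l}$.

Along any fixed upstream path, given the classes of its nodes, the variables $Y_l,Z_l,a_l$ are all independent. Suppose that each step is declared bad by an event in its own three variables, of conditional probability at most $\zeta$. A union bound over paths gives
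$$\mathbf P(\text{more than }\eta r\text{ bad steps})\le(2\Delta^2)^r\zeta^{\eta r}.\tag{15}$$

Now $P_l\le LZ_l/(LZ_l+Y_l)$, and $Z_l/Y_l$ is tight by Lemma 4. So, outside a negligible event, half of the $P_l$ are bounded away from one. Thus $\prod_lP_l\le e^{-4hr}$ for some $h>0$. Since $\mathbf E[1/\pi_r]\le1$, we also have $\prod_l\alpha_l\beta_l\le e^{-3hr}$ outside a negligible event.

**Step 2: the mass merges.** Outside that event, either $\prod_l\beta_l\le e^{-hr}$, as desired, or $\sum_l\log(1/\alpha_l)\ge2hr$. Consider the second case. The reversed chain gives
$$\mathbf E\prod_{l:\,\alpha_l<\eta}\alpha_l^{-1/2}\le(1+\Delta\sqrt\eta)^r.$$
For small $\eta$, the steps with $\alpha_l<\eta$ therefore contribute at most $hr/2$ to the sum, outside a negligible event. The steps with $\alpha_l>1-\eta$ also contribute at most $hr/2$. Hence at least $\eta'r$ steps have $\alpha_l\le1-\eta$, where $\eta'=h/\log(1/\eta)$.

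**Step 3: a competitor can imitate $j_l$.** Condition on the upstream tree of $\mu_0$, with its classes and labels, and on the path. All the $O_l$ and $U_l$ are then independent, because they come from disjoint side branches.

The variable $O_l$ depends on the upstream tree only through $v=v_l(j_l)$ and the class of $j_l$. For fixed side branches, $O_l/v$ is nonincreasing in $v$. Indeed, the probabilities along each contributing path telescope. After division by $v$, what remains is a product of three things: a factor depending only on coefficients, the reciprocal of $w^{(r)}$ at the starting good, and the indicators that the goods on the path attain their minima. None of these increases with $v$.

Define the *rank* of a random variable as the conditional probability that an independent copy is at least as large. A rank is at most $\zeta$ with probability at most $\zeta$. Apply (15) to $a_l$ and $Z_l$, and conditional independence to $O_l$. For small $\zeta$, outside a negligible event, all three ranks exceed $\zeta$ at all but $\eta'r/2$ steps.

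At such a step consider another consumer $j'$ of $\mu_l$. With probability at least $c\zeta^2$, where $c>0$ depends only on the ensemble, all of the following hold:

* $j'$ has the class of $j_l$;
* its coefficient on $\mu_l$ is at least $a_l$;
* the minimum over its other inputs is at least $Z_l$;
* its ties are broken in favour of $\mu_l$.

Then $j'$ selects $\mu_l$, and $v/L^2\le v_l(j')\le v$. By the monotonicity above, the mass arriving through $j'$ stochastically dominates $L^{-2}$ times an independent copy of $O_l$.

Now condition also on all the $O_l$. The events $\{U_l\ge O_l/L^2\}$ are independent, and they have probability at least $c\zeta^3$ at the steps with large ranks. Whether $\alpha_l\le1-\eta$ is decided by $U_1,\dots,U_{l-1}$. By Step 2, at least $\eta'r/2$ steps have both large ranks and $\alpha_l\le1-\eta$. A binomial bound shows that, outside a negligible event, $U_l\ge O_l/L^2$ at no fewer than $c\zeta^3\eta'r/4$ of them.

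Each such step has $\beta_l\le(1+\eta/L^2)^{-1}$. This proves (14) and completes Theorem 2. ∎

## VII. TWO EXAMPLES

### A. A network without disorder

Take a regular network with all coefficients equal to one. Let each process have $k$ inputs, and each good $q$ producers and $q'$ consumers. Summing (1) gives $\rho_N\le q/q'$, and $x=1$ attains this value. The recursion (6) gives
$$R(s)=q^{1-1/s}k^{-1/s}.$$
Thus $\rho_{\rm supp}=q=q'\rho_c$, and the lower bound in Theorem 2(b) is attained.

### B. Processes with a single input

The requirement of two inputs cannot be dropped. Take $k=1$ in the preceding example. Let each output coefficient equal $L>q^2$ with a small probability, and one otherwise.

With probability bounded below, there is a directed cycle through two processes whose output coefficients both equal $L$. In that case $\rho_N\ge L$.

On the other hand, a union bound shows that with probability at least $1/2$ no directed cycle has half or more of its output coefficients equal to $L$. The map $\Psi$ is linear here, and its spectral radius is then at most $q\sqrt L$. So $\rho_N\le q\sqrt L<L$. Hence $\rho_N$ has no deterministic limit.

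## VIII. CONCLUSIONS

Under (A1)–(A3), von Neumann's model has a single critical line. It is unaffected by shutting down $o(N)$ processes, and no interval of rates separates the full-dimensional phase from total collapse. The support equations have their own sharp line, which lies strictly higher when every good is contested.

We have not identified (3) with a solution of the distributional cavity equations of [4], nor obtained a rate of convergence. The Poissonian networks simulated in [1] violate (A1), so our theorems do not cover them. The case in which (A3) fails is also open. It is a natural place to look for the partial collapse reported in [1].

## APPENDIX A: DERIVATION OF THE EXPANSION ESTIMATES

For $v\le\delta_0M$, the expected number of subgraphs with $v$ nodes and $e\le\Delta v$ edges is at most
$$\binom{N+M}{v}\binom{\Delta v}{e}\Big(\frac{Cv}{M}\Big)^e\le C_1^v\Big(\frac vM\Big)^{e-v}.$$
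If (4) fails, this is at most $(C_1e^{-C_0/2})^v(v/M)^{1/2}$. For large $C_0$ the sum over $v$ and $e$ tends to zero. So (4) holds w.h.p.

**Proof of Lemma 1(a).** For each good of $S$ choose a producer with all its inputs in $S'$. The chosen set $J$ satisfies $|S|/\Delta\le|J|\le|S|$.

Consider the subgraph formed by $S$, $J$ and the inputs of $J$. It has at least $|S|+2|J|$ edges. Its number of nodes is at most $|S'|+|J|$, and also at most $(\Delta+2)|S|$. For small $\theta$, (4) gives
$$|S|+|J|-|S'|\le|S|/(2\Delta),$$
so $|S'|\ge(1+1/(2\Delta))|S|$.

For a realisable pair, apply this to approximating finite sets, after removing from $S$ the $o(M)$ goods at which the hypothesis fails.

**Proof of Lemma 1(b).** We use the trifurcation count of Burton and Keane [14]. Pass again to finite sets. Remove also the $o(M)$ goods whose ball of radius $2r+4$ is not a tree.

For each remaining $\mu\in S$, join the three members of $S'$ by their minimal subtree. It has at most $6r+22$ nodes, and it has a node of degree three within distance three of $\mu$.

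The union of these subtrees has at least $|S|/\Delta^4$ nodes of degree at least three, and all its leaves lie in $S'$. By (4),
$$\frac{|S|}{\Delta^4}-|S'|\le\sum(\deg-2)=2(e-v)\le\frac{C|S|}{\sqrt{\log(1/\delta)}}.$$
For small $\theta$ this gives $|S'|\ge|S|/(2\Delta^4)$. ∎

## APPENDIX B: ABSENCE OF DETERMINED SUB-ECONOMIES

We prove Lemma 2 by an overlap-gap argument of the kind introduced by Gamarnik and Sudan [15]. We work without conditioning on the absence of multiple edges. The constants are chosen in the order $\beta$, then $\zeta$ small, then $\epsilon$ small.

**A path of economies.** Let $G_0$ be the random economy, and list its input slots in random order. Obtain $G_m$ by exchanging the partners of slots $2l-1$ and $2l$ for all $l\le m$. Each $G_m$ has the law of $G_0$. Let $f_m$ be its map $f$, and let $\tau$ be the fraction of exchanged slots.

Write $\|Q\|$ for the fraction of consumer slots that belong to a set $Q$ of goods. For a fixed pair $(Q,Q')$ put
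$$z=\|Q\|,\quad z'=\|Q'\|,\quad d=\|Q\triangle Q'\|,\quad\tilde d=(1-\tau)d+\tau[z(1-z')+z'(1-z)].$$

At each input slot, compare membership in $Q$ under $G_0$ with membership in $Q'$ under $G_m$. For boundedly many slots these pairs are asymptotically independent, and each disagrees with probability $\tilde d$.

By Russo's formula, $\varphi'(z)$ is the expected number of slots that are pivotal for membership in $f_0(Q)$. Count the cases in which a pivotal slot is the only one to disagree. This gives
$$\begin{aligned}\mathbb E\|f_0(Q)\|&=\varphi(z)+o(1),\\ \mathbb E\|f_0(Q)\triangle f_m(Q')\|&\ge\tilde d\,(\varphi'(z)-\Delta^4\tilde d)-o(1).\end{aligned}$$
A transposition in either matching, or in the list, changes these two statistics by $O(1/M)$. By Azuma's inequality, deviations of size $\zeta/2$ have probability $O(e^{-c\zeta^2M})$.

**Approximate fixed points.** We claim that w.h.p., for all $m$, every pair with $|Q\triangle f_0(Q)|\le\epsilon M$ and $|Q'\triangle f_m(Q')|\le\epsilon M$ satisfies
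$$|\varphi(z)-z|\le\zeta,\qquad d+\zeta\ge\tilde d\,(\varphi'(z)-\Delta^4\tilde d).\tag{16}$$

The *profile* of a pair records, for each class, how many goods lie in $Q$ only, in $Q'$ only, and in both. The law of $(f_0(Q),f_m(Q'))$ depends only on the profile, because the input matching is uniform and independent of the output matching.

Fix a profile violating (16), and error sets $D,D'$ of size at most $\epsilon M$. Consider the sum, over all pairs with this profile, of
$$\mathbb P\big(f_0(Q)=Q\triangle D,\ f_m(Q')=Q'\triangle D'\big).$$
In every term we may replace the arguments of $f_0$ and $f_m$ by one fixed pair with this profile. The events then become disjoint, and each implies a deviation of size $\zeta/2$. So the sum is $O(e^{-c\zeta^2M})$.

There are polynomially many profiles and values of $m$, and $e^{O(\epsilon\log(1/\epsilon))M}$ choices of $D,D'$. For small $\epsilon$ the claim follows.

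**Contradiction.** Suppose that $S$ has density in $[\beta,1-\beta]$ and that $S\triangle f(S)$ has density below $\epsilon$. Approximate $S$ by a rule of finite radius, and let $Q_m$ be the set that this rule produces on $G_m$.

By bounded differences, w.h.p. $|Q_m\triangle f_m(Q_m)|\le\epsilon M$ for all $m$. Also w.h.p. $z=\|Q_0\|$ lies in $[b,1-b]$, where $b=\beta/(2\Delta)$. Thus (16) holds for all the pairs $(Q_0,Q_m)$.

For small $\zeta$, assumption (A3) and the first inequality in (16) give $\varphi'(z)\ge1+2\lambda$, where $\lambda>0$ depends only on $\beta$ and the ensemble. Put $d_0=\min\{b/2,\lambda/(2\Delta^4)\}$.

The pair $(d,\tau)$ starts at $(0,0)$ and moves in steps of size $o(1)$ as $m$ increases. So for some $m$ we have $\max(d,\tau)\in[d_0/2,d_0]$. At that point
$$d+\tau b/2\le\tilde d\le2d_0.$$
The second inequality in (16) now gives $\lambda d+\tau b/2\le\zeta$, which is false for small $\zeta$. ∎
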